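# Smallest candidate sets for restricted line and hyperplane location problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a restricted hyperplane location problem one looks for a hyperplane in $\mathbb R^n$ which avoids the interiors of $K$ forbidden polytopes with $N$ vertices in total, and which minimizes the sum or the maximum of the weighted distances to $M$ existing facilities. For one polygon in the plane, Schöbel gave a finite set of lines containing an optimal solution for every norm. We describe a smallest such candidate set in every dimension and for any number of polytopes. In the plane its worst-case size is $\Theta(M^2+MK+N)$ for the sum and $\Theta(M+K\min\{M,K\}+N)$ for the maximum. In every fixed higher dimension we determine the exact order for the sum if $K\le M$, for the maximum if $K$ is bounded, and for both if only $M$ and $N$ are prescribed. One tool is a tight bound on the complexity of the set of hyperplanes avoiding $K$ polytopes.

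## 1 Introduction

Approximating a weighted point set by a line or a hyperplane is a classical problem of location theory and computational geometry, see [KM93, Sch99b]. Without restrictions, the optimal solutions have a simple structure for every norm. If the existing facilities affinely span $\mathbb R^n$, some median hyperplane passes through $n$ of them, and some center hyperplane is at maximum distance from $n+1$ of them [MS01, PC01]. Hyperplanes through prescribed points are treated in [Sch03], and center hyperplanes with prescribed sides for some of the points in [PC12].

Forbidden regions were introduced into line location by Schöbel [Sch99a]. For $M$ facilities and one polygon with $N$ vertices, her main theorem gives a set of lines which contains an optimum for every norm. Direct enumeration yields $O(M^2+MN)$ lines for the median problem and $O(M^3+M^2N)$ for the center problem. Several polygons are discussed briefly there, and higher dimensions are left open.

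In this paper we extend the theorem to $K$ polytopes in $\mathbb R^n$, replace its candidate set by a smallest one, and ask how large this set can be. Fix $n\ge2$ and write $n=2h+\nu$ with $\nu\in\{0,1\}$. We prove the following orders, each as an upper and as a lower bound (Theorem 6).

| Problem | Range | Worst-case size |
|---|---|---|
| median | $n=2$, all $K$ | $M^2+MK+N$ |
| median | all $n$, $K\le M$ | $M^n+M^\nu N^h$ |
| median | all $n$, no limit on $K$ | $M^n+MN^{n-1}$ |
| center | $n=2$, all $K$ | $M+K\min\{M,K\}+N$ |
| center | $n=3$, $K\le M$ | $M^2+MN+K^3$ |
| center | all $n$, $K$ bounded | $M^{h+\nu}+M^\nu N^h$ |
| center | all $n$, no limit on $K$ | $M^{h+\nu}+\min\{M,N\}N^{n-1}$ |

In the setting of [Sch99a], the center problem thus needs only $\Theta(M+N)$ candidates. The median problem needs $\Theta(M^2+N)$; this particular upper bound also follows by discarding the infeasible lines of Schöbel's set. In every dimension, $M$ forbidden polytopes require no more median candidates, up to a constant factor, than a single polytope with the same total number of vertices.

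Our use of the dual norm and of convexity follows Plastria and Carrizosa [PC01, PC12], and the incidence properties in Theorem 4 are a direct application of their approach. The main work lies in the counting. We show that the set of feasible hyperplanes has complexity $O(K^n+K^\nu N^h)$. The closest earlier result we know is the tight bound for arrangements of convex polyhedra [ABC+25], which gives $O(K^{h+\nu}N^h)$ here. Our proof combines the deletion argument used for the zone theorem in [ESS93] with Seidel's proof of the upper bound theorem [Sei95]. The lower bound $\Omega(M^n)$ is derived from [RWZ09].

Section 2 states the problem and the known results we need. Section 3 identifies a smallest candidate set in dual space, and Section 4 bounds the complexity of the feasible set. Sections 5 and 6 contain the upper and the lower bounds. Section 7 gives two algorithmic consequences and the cases that remain open.

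## 2 Problem description and known results

### 2.1 Locating restricted hyperplanes

An *instance* consists of existing facilities $A_1,\dots,A_M\in\mathbb R^n$ with weights $w_m\ge0$, and of $n$-dimensional convex polytopes $R_1,\dots,R_K$, $K\geq 1$, called *obstacles*. The obstacles may overlap. Let $N_k$ be the number of vertices of $R_k$ and $N=\sum_kN_k$.

A hyperplane $H$ is *feasible* if $H\cap int(R_k)=\emptyset$ for all $k$. A line avoids the interior of a simple polygon exactly if it avoids the interior of its convex hull, so simple polygons are included. Given a norm $\gamma$, put $d_\gamma(A,H)=\min_{X\in H}\gamma(X-A)$. The *median problem* and the *center problem* ask for a feasible hyperplane minimizing
$$f(H)=\sum_m w_md_\gamma(A_m,H)\qquad\text{and}\qquad g(H)=\max_m w_md_\gamma(A_m,H),$$
respectively. The result to be improved is the following.

**Theorem 1** ([Sch99a], Theorem 13) *Let $n=2$, let one simple polygon $R$ be forbidden, and let $\gamma$ be any norm.*

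***For the median problem*** *some optimal line contains an edge of $conv(R)$, or a facility and a vertex of $R$, or two facilities.*

***For the center problem*** *some optimal line contains an edge of $conv(R)$, or contains a vertex of $R$ and is at maximum distance from two facilities, or is at maximum distance from three facilities.*

For a given instance and objective, a *candidate set* is a set of feasible hyperplanes which contains an optimal solution for every norm. Let $c_f(M,K,N)$ be the largest size of a smallest candidate set for the median problem, over all instances with at most $M$ facilities, $K$ obstacles and $N$ obstacle vertices. Define $c_g(M,K,N)$ in the same way for the center problem. Implied constants depend only on the dimension, unless stated otherwise.

### 2.2 Two results on polytopes

The first is the asymptotic upper bound theorem.

**Theorem 2** ([McM70, Sei95]) *A polytope of dimension at most $d$ which is defined by $m$ inequalities has $O(m^{\lfloor d/2\rfloor})$ faces.*

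**Theorem 3** ([RWZ09], Theorem 4.4) *For all $d\ge2$ and $k\ge1$ there are $(d-1)(4k+1)$ linear forms $\varphi_m$ on $\mathbb R^d$ such that $\{z:\sum_m|\varphi_m(z)|\le1\}$ is a polytope whose projection to the first two coordinates has at least $2(4k+1)^{d-1}$ vertices.*

## 3 A smallest candidate set in dual space

A point $z=(u,b)\in\mathbb R^n\times\mathbb R$ with $u\ne0$ represents the hyperplane $H_z=\{X:\langle u,X\rangle=b\}$. A point $X\in\mathbb R^n$ is represented by the linear form
$$\ell_X(z)=\langle u,X\rangle-b .$$
Points are affinely independent exactly if their forms are linearly independent. If $\gamma^\circ$ is the dual norm of $\gamma$, then $d_\gamma(X,H_z)=|\ell_X(z)|/\gamma^\circ(u)$, see [PC01].

Put $\varphi_m=w_m\ell_{A_m}$. Let $\Phi=\sum_m|\varphi_m|$ for the median problem and $\Phi=\max_m|\varphi_m|$ for the center problem. In both cases $H_z$ has objective value $\Phi(z)/\gamma^\circ(u)$. It is feasible exactly if $z$ lies in the closed cone
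$$C=\bigcap_{k}\,(C_k\cup-C_k),\qquad\text{where } C_k=\{z:\ell_V(z)\ge0\text{ for all }V\in ext(R_k)\}.$$

A feasible hyperplane of value zero is a candidate set by itself, and we exclude this case from now on. Then $\Phi>0$ on $C\setminus\{0\}$, so
$$S=\{z\in C:\Phi(z)\le1\}$$
is compact. It is the union of the polytopes $S_\sigma=\{\Phi\le1\}\cap\bigcap_k\sigma_kC_k$ for $\sigma\in\{\pm1\}^K$. With $pr(u,b)=u$ we define
$$Q=conv(pr(S)).$$
This polytope is symmetric about the origin and does not depend on the norm. It contains the origin in its interior, since $(u,b)\in C$ whenever $|b|$ is large compared with $|u|$. By scaling, every $z\in S$ which projects to a vertex of $Q$ has $\Phi(z)=1$. The same holds for every point of
$$Z=ext(conv(S))\subseteq S.$$

**Theorem 4** *For every pair $\pm q$ of vertices of $Q$ choose one $z\in Z$ with $pr(z)=q$. The hyperplanes $H_z$ form a smallest candidate set, and no smaller set suffices even for the norms with ellipsoidal unit ball. Moreover, every hyperplane $H_z$ with $z\in Z$ has the following property.*

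***For the median problem*** *it passes through $n$ affinely independent points, each of which is a facility or an obstacle vertex.*

***For the center problem*** *it passes through $j$ affinely independent obstacle vertices and is at maximum weighted distance from $n+1-j$ facilities, for some $j\in\{0,\dots,n\}$.*

Proof: The choice is possible because $Q$ is the projection of the polytope $conv(S)$. Every feasible hyperplane is of the form $H_z$ with $z\in S$ and $\Phi(z)=1$, and its value is then $1/\gamma^\circ(pr(z))$. As $\gamma^\circ$ is convex, $H_z$ is optimal exactly if $pr(z)$ maximizes $\gamma^\circ$ over $Q$. Some pair of vertices $\pm q$ does so. Hence we have a candidate set.

Conversely, let $q$ be a vertex, and choose $a$ such that $\langle a,\cdot\rangle$ is maximal over $Q$ only at $q$. For small $\delta>0$ the strictly convex function $\langle a,u\rangle^2+\delta|u|^2$ is maximal over $Q$ only at $\pm q$. Its square root is the dual of an ellipsoidal norm, and all optimal hyperplanes for this norm have normal $q$. Different pairs of vertices are not parallel, so each pair needs its own candidate.

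Now let $z\in Z$. In the median problem, consider the common kernel of those forms $\ell_{A_m}$ and $\ell_V$ which vanish at $z$. Near $z$, all points of this kernel give all forms the same signs as $z$ does. So they lie in $C$, and $\Phi$ is linear on them. If the kernel had dimension at least two, $z$ would be the midpoint of a segment in $S$. Hence the vanishing forms have rank $n$.

In the center problem $z$ is a vertex of some $S_\sigma$. So $n+1$ linearly independent constraints of the types $\sigma_k\ell_V\ge0$ and $\pm\varphi_m\le1$ are tight. At most $n$ are of the first type, since $z\ne0$. The others belong to different facilities.

QED

For $n=2$ and $K=1$ these are the incidence properties of Theorem 1.

The next lemma allows us to assume general position in the upper bounds and to use degenerate data in the lower bounds. A *relaxed instance* consists of arbitrary linear forms $\varphi_1,\dots,\varphi_M$ on $\mathbb R^{n+1}$ and of nonempty convex polytopes $R_k$ of any dimension, such that $\Phi>0$ on $C\setminus\{0\}$. Here $\Phi$, $C$, $S$ and $Q$ are defined as above. A vertex of $Q$ is *stable* if it equals $pr(z)$ for some $z\in S$ such that $H_z$ contains none of the $R_k$. In an ordinary instance all vertices are stable. An instance is in *general position* if its weights are positive and any $n+1$ of the facilities and obstacle vertices are affinely independent.

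**Lemma 1** *Let a relaxed instance have $p$ stable vertices. Then there is an ordinary instance in general position, with $M$ facilities and $K$ obstacles, whose polytope $Q$ has at least $p$ vertices. Its $k$-th obstacle has at most $N_k+n-\dim R_k$ vertices.*

Proof: For each stable vertex fix a point $z$ as in the definition. Let $O_k$ be the centroid of the vertices of $R_k$. For small $\delta>0$ take the points $(1-\delta)V+\delta O_k$, $V\in ext(R_k)$, together with $n-\dim R_k$ copies of $O_k$. For each fixed $z$ they lie strictly on one side of $H_z$. Move them by less than $\delta$ into general position, keeping this property, and take their convex hull as the new obstacle.

A linear form with nonzero coefficient of $b$ equals $\pm w\ell_A$ for some point $A$ and some $w>0$. So we can complete an instance in general position whose forms are, up to sign, within $\delta$ of the $\varphi_m$. We mark its data by the index $\delta$.

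As $\delta\to0$, the functions $\Phi_\delta$ converge to $\Phi$ uniformly on bounded sets, and every limit of points of $C_\delta$ lies in $C$. Hence, for small $\delta$, the function $\Phi_\delta$ is bounded away from zero on the unit vectors of $C_\delta$. The sets $S_\delta$ are therefore uniformly bounded, and their limit points lie in $S$. Each fixed $z$ is the limit of the points $z/\Phi_\delta(z)\in S_\delta$.

For a stable vertex $q$, take a linear function which is maximal over $Q$ only at $q$, and a vertex $q_\delta$ of $Q_\delta$ maximizing it. By the previous paragraph $q_\delta\to q$. For small $\delta$ these $p$ vertices are distinct.

QED

## 4 The complexity of the feasible set

Let $E$ be a real vector space of dimension $d+1$. Let $L$ be a finite family of linear forms on $E$ such that any $d+1$ or fewer of them are linearly independent. Suppose that $L$ is the union of subfamilies $B_1,\dots,B_K$, called *bundles*, which may overlap.

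The *sign vector* of $z\in E$ is $(\operatorname{sign}\ell(z))_{\ell\in L}$. We call it *admissible* if its zeros can be replaced by signs $+$ and $-$ such that the result is constant on every bundle. For an instance in general position with the bundles $\{\ell_V:V\in ext(R_k)\}$, the admissible sign vectors are those of the points of $C$.

Fix $r\ge1$. Let $F_j(d,K)$ be the largest possible number of admissible sign vectors with exactly $j$ zeros, if every bundle has at most $r$ members. We put $F_0(d,0)=1$.

**Lemma 2** *For $0\le j\le d$ and $K\ge1$ we have*
$$F_j(d,K)=O\Big(\sum_{i=0}^{\lfloor d/2\rfloor}r^iK^{d-i}\Big),$$
*with a constant depending only on $d$.*

Proof: We use induction on $d$, starting from $F_0(0,K)\le2$. Let $d\ge1$.

*Case 1: $j\le\lfloor d/2\rfloor$.* An admissible sign vector is determined by its zeros and one sign for each bundle. Hence $F_j(d,K)=O(r^j)$ for $K\le j$. For $K>j$ we claim
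$$(K-j)\,F_j(d,K)\le K\big(F_j(d,K-1)+F_j(d-1,K-1)\big).\tag{1}$$

Let $L_k$ be the union of the bundles other than $B_k$. We count the pairs $(s,k)$ where $s$ is admissible and has exactly $j$ zeros, all of them in $L_k$. Each admissible $s$ with $j$ zeros occurs in at least $K-j$ pairs: select one bundle containing each zero, and take any $k$ that was not selected.

Now fix $k$. The restriction of $s$ to $L_k$ is admissible for the other $K-1$ bundles, so there are at most $F_j(d,K-1)$ restrictions. If $L=L_k$, the restriction determines $s$. Otherwise fix a form $\ell\in L\setminus L_k$. On $L\setminus L_k\subseteq B_k$ the vector $s$ is nonzero and constant, so at most two vectors have the same restriction.

Suppose two do, and let them be the sign vectors of $z$ and $z'$. Along the segment from $z$ to $z'$ the signs on $L_k$ are constant, while $\ell$ changes sign. Hence the common restriction is the sign vector of a point of $\ker\ell$. On $\ker\ell$ the forms of $L_k$ satisfy our independence assumption with $d-1$ in place of $d$. So at most $F_j(d-1,K-1)$ restrictions occur twice, which proves (1).

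Dividing (1) by $(K-j)\binom Kj=K\binom{K-1}j$ and summing gives
$$F_j(d,K)\le\binom Kj\Big(F_j(d,j)+\sum_{\kappa=j}^{K-1}F_j(d-1,\kappa)\Big/\binom\kappa j\Big).$$
A term with $\kappa=0$ equals $1$. For $\kappa\ge1$ the induction hypothesis applies, since $j\le d-1$. It bounds the term by $O(\sum_i r^i\kappa^{d-1-i-j})$, where $i\le\lfloor(d-1)/2\rfloor$. All these exponents of $\kappa$ are nonnegative, because
$$i+j\le\lfloor(d-1)/2\rfloor+\lfloor d/2\rfloor=d-1 .$$
Therefore $F_j(d,K)=O(r^jK^j+\sum_ir^iK^{d-i})$. As $j\le d-j$, this is the required bound.

*Case 2: $j>\lfloor d/2\rfloor$.* If $|L|\le d$, there are at most $3^d$ sign vectors, so let $|L|>d$. By independence, the points with a given zero-free sign vector form the interior of a cone over a simple $d$-polytope. Consider these polytopes for the admissible zero-free sign vectors.

If at most $d$ forms vanish at a point, a small move gives them any prescribed signs. So every admissible sign vector with $j$ zeros belongs to a $(d-j)$-face of one of our polytopes. Conversely, all faces have admissible sign vectors. A vertex of a simple $d$-polytope lies in $2^d$ faces, so it suffices to count the vertices.

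Following [Sei95], order the vertices of each polytope by a generic linear function. At any vertex, at least $\lceil d/2\rceil$ edges go up or at least $\lceil d/2\rceil$ go down. Hence it is the lowest or the highest vertex of a $\lceil d/2\rceil$-face. The sign vector of this face has $\lfloor d/2\rfloor$ zeros and belongs to at most $2^{\lfloor d/2\rfloor}$ polytopes. The total number of vertices is thus $O(F_{\lfloor d/2\rfloor}(d,K))$, and Case 1 applies.

QED

**Theorem 5** *If $K$ nonempty bundles have sizes summing to $N$, then the number of admissible sign vectors is*
$$O\big(K^d+K^{d-2\lfloor d/2\rfloor}N^{\lfloor d/2\rfloor}\big).$$

Proof: Split every bundle into as few parts of size at most $\lceil N/K\rceil$ as possible, and add one fixed member of the bundle to all its parts. This gives at most $2K$ bundles of size $O(N/K)$. A zero-free vector is constant on an old bundle exactly if it is constant on each of its parts, so admissibility is unchanged.

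Only the origin has more than $d$ zeros. For the other sign vectors Lemma 2 gives $O(\sum_{i\le\lfloor d/2\rfloor}N^iK^{d-2i})$. The terms form a geometric progression, so the first or the last is the largest.

QED

## 5 Upper bounds

By Lemma 1 we may assume general position. Adding zero forms beforehand, we may also assume $M\ge n+1$. Then $P=\{\Phi\le1\}$ is a polytope. By Theorem 4 it suffices to bound $|Z|$. We will often use that $Z\subseteq\partial P$ and that *no segment contains three points of $Z$*.

### 5.1 The median problem

**Lemma 3** *For the median problem we have:*

1. $|Z|=O\big((M+K)^n+(M+K)^\nu N^h\big)$.
2. $|Z|=O(M^n+MN^{n-1})$.
3. *If $n=2$, then* $|Z|=O(M^2+MK+N)$.

Proof: By the proof of Theorem 4, exactly $n$ of the forms $\ell_{A_m}$ and $\ell_V$ vanish at each $z\in Z$.

ad 1. Take one bundle for each obstacle and the one-element bundle $\{\ell_{A_m}\}$ for each facility. The sign vector of $z$ is admissible. It has $n$ zeros, so it determines a ray and hence $z$. Theorem 5 gives $O((M+K)^n+(M+K)^\nu(M+N)^h)$, which is of the stated order.

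ad 2. Each $z$ lies in the common kernel of $n-1$ of the forms. There are $O((M+N)^{n-1})$ such kernels. Each is two-dimensional and meets $P$ in a polygon with at most $2M$ edges. So it contains at most $4M$ points of $Z$.

ad 3. There are $O(M^2)$ points of $Z$ at which two facility forms vanish. For every other $z\in Z$, one of $\pm z$ lies on the boundary of some $C_k$, which is a cone over an $N_k$-gon. The kernel of $\ell_{A_m}$ meets $\partial C_k$ in at most two rays. These rays and the edges of $C_k$ divide $\partial C_k$ into at most $N_k+2M$ two-dimensional cones. On each of them $\Phi$ is linear, so the points with $\Phi=1$ form a segment. Summing over $k$ gives $O(N+MK)$ points.

QED

### 5.2 The center problem

**Lemma 4** *For the center problem we have:*

1. $|Z|=O\big(2^KM^\nu(M+N)^h\big)$.
2. $|Z|=O\big(M^{h+\nu}+\min\{M,N\}N^{n-1}\big)$.
3. *If $n=2$, then* $|Z|=O(M+K\min\{M,K\}+N)$.
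4. *If $n=3$, then* $|Z|=O(M^2+(M+K)N+K^3)$.

Proof:

ad 1. Every $z\in Z$ is a vertex of one of the $2^K$ polytopes $S_\sigma$, each defined by $2M+N$ inequalities. For even $n$ we have $\lfloor(n+1)/2\rfloor=h$, and Theorem 2 applies directly. For odd $n$ we apply it to the $2M$ faces $S_\sigma\cap\{\pm\varphi_m=1\}$. They have dimension at most $n$, and one of them contains $z$.

For the other parts, let $Z_j$ be the set of points of $Z$ at which exactly $j$ obstacle forms vanish, $0\le j\le n$. Theorem 5 gives
$$|Z_n|=O(K^n+K^\nu N^h).\tag{2}$$
We also claim that
$$|Z_i|+|Z_{i+1}|=O\big(N^iM^{\lfloor(n+1-i)/2\rfloor}\big)\qquad\text{for }0\le i\le n-1.\tag{3}$$

For a set $T$ of obstacle forms, let $P_T$ be the intersection of $P$ with their common kernel. Let $z\in Z_i\cup Z_{i+1}$, and let $T'$ be the set of obstacle forms vanishing at $z$. A neighbourhood of $z$ in $P_{T'}$ lies in $S$, so $z$ is a vertex of $P_{T'}$. Choose $T\subseteq T'$ with $|T|=i$. Then $P_{T'}$ is $P_T$ or a hyperplane section of it, so $z$ lies on an edge of $P_T$. There are at most $N^i$ polytopes $P_T$, each of dimension $n+1-i$ and defined by $2M$ inequalities. Each edge contains at most two points of $Z$, so Theorem 2 yields (3).

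ad 2. We have $|Z_n|=O(N^n)$ by (2), and $|Z_n|=O(N^{n-1}M)$ by (3) with $i=n-1$. Taking $i=0$ gives $|Z_0|=O(M^{h+\nu})$. All other $Z_j$ are covered by (3) with $i=\nu,\nu+2,\dots,n-2$, where the bound is $N^iM^{(n-i)/2}$. If $M\ge N^2$, this is at most $M^{n/2}\le M^{h+\nu}$. If $M\le N^2$, it is at most $N^{n-2}M\le\min\{M,N\}N^{n-1}$.

ad 3. Here (3) and (2) give $|Z_0|+|Z_1|=O(M)$ and $|Z_2|=O(K^2+N)$. Moreover, for $z\in Z_2$ one of $\pm z$ lies in some polytope $C_k\cap P$ and satisfies both an obstacle constraint and a facility constraint of it with equality. So it lies on an edge of this three-dimensional polytope, which has $O(N_k+M)$ edges. Hence also $|Z_2|=O(N+MK)$.

ad 4. Use (3) with $i=0$ and $i=1$, and (2).

QED

## 6 Lower bounds and the main result

Throughout this section $M\ge3n$, $K\ge1$ and $N\ge(n+1)K$. By Lemma 1 and Theorem 4, it suffices to construct relaxed instances with many stable vertices.

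### 6.1 One obstacle

We use products of polygons, a standard source of polytopes with many vertices (see [AZ99]). For $\rho\ge2$ let $D_\rho$ be the regular $2\rho$-gon with vertices $(\cos\frac{\pi i}\rho,\sin\frac{\pi i}\rho)$, and let $|\cdot|_\rho$ be the norm with unit ball $D_\rho$. This norm is a maximum of $\rho$ absolute values of linear forms. It is also a sum of $\rho$ such absolute values, since the polar of $D_\rho$ is a Minkowski sum of $\rho$ segments. Let
$$\beta_\rho(y)=\max\{b:(y,b)\in D_\rho\},\qquad -1\le y\le1 .$$

For $x=(x^1,\dots,x^h)\in(\mathbb R^2)^h$ put $\|x\|=\max_i|x^i|_\rho$. The unit ball $D_\rho^h$ has $(2\rho)^h$ vertices, and $\|x\|=\max_{V\in W}|\langle x,V\rangle|$ for a set $W\subseteq\mathbb R^{2h}$ of $h\rho$ points. We write $u=x$ if $n$ is even, and $u=(x,y)$ with $y\in\mathbb R$ if $n$ is odd.

For odd $n$ we will meet polytopes
$$Q_\beta=\{(x,y):|y|\le1,\ \|x\|\le\beta(y)\},$$
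where $\beta\ge0$ is concave and piecewise linear. If $y\in(-1,1)$ is a breakpoint of $\beta$ with $\beta(y)>0$ and $v$ is a vertex of $D_\rho^h$, then $(\beta(y)v,y)$ is a vertex of $Q_\beta$. Indeed, suppose it is the midpoint of $(x',y'),(x'',y'')\in Q_\beta$. Then $2\beta(y)\le\beta(y')+\beta(y'')$, which forces $y'=y''=y$, and then $x'=x''$.

**Lemma 5** $c_f=\Omega(M^n)$ *and* $c_g=\Omega(M^{h+\nu})$.

Proof: We may assume that $M$ is large. Let the only obstacle be a point, so that $C=\mathbb R^{n+1}$. Once $\Phi$ is chosen, a generic position of this point makes all vertices of $Q$ stable.

For the median problem take the forms of Theorem 3 with $d=n+1$. The projection to the first two coordinates factors through $pr$, so $Q$ has $\Omega(M^n)$ vertices.

For the center problem let $\rho=\lfloor M/n\rfloor$. If $n$ is even, take $\Phi=\max\{\|x\|,|b|\}$, so that $Q=D_\rho^h$. If $n$ is odd, take
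$$\Phi=\max\big\{|(y,b-y)|_\rho,\ \tfrac12(\|x\|+|b|)\big\}.$$
This uses $\rho+2h\rho\le M$ forms. For given $y\in[-1,1]$, the smallest $|b|$ with $(y,b-y)\in D_\rho$ is $\max\{0,|y|-\beta_\rho(y)\}$. Hence $Q=Q_\beta$ with
$$\beta(y)=\min\{2,\ 2+\beta_\rho(y)-|y|\}\geq 1.$$
The points $\cos\frac{\pi i}\rho$ with $0<i<\rho/4$ are breakpoints of $\beta$, so $Q$ has $\Omega(\rho^{h+1})$ vertices.

QED

**Lemma 6** *Both $c_f$ and $c_g$ are $\Omega(M^\nu N^h)$.*

Proof: For bounded $N$ this follows from Lemma 5. Otherwise define $\|\cdot\|$ and $W$ with $\rho=\lfloor(N-1)/(2h)\rfloor$. Take the single obstacle $conv(W\cup-W)\subseteq\mathbb R^{2h}\subseteq\mathbb R^n$. After applying Lemma 1 it has at most $2h\rho+1\le N$ vertices. We have $C=\{z:|b|\ge\|x\|\}$.

For even $n$ take $\Phi=|b|$, so that $Q=D_\rho^h$. For odd $n$ take $\Phi=|(y,b)|_M$, which is possible for both objectives. Then $Q=Q_{\beta_M}$, and we obtain $(M-1)(2\rho)^h$ vertices.

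In both cases $\Phi>0$ on $C\setminus\{0\}$, and the vertices we counted come from points $z$ with $b\ne0$. Then $H_z$ misses the origin, which belongs to the obstacle. So these vertices are stable.

QED

### 6.2 Many obstacles

Here the obstacles confine the relevant dual points to a slightly deformed grid. The facilities then turn many points on each of several diagonal slices of the grid into vertices of $Q$.

**Lemma 7** *Both $c_f$ and $c_g$ are $\Omega(\min\{M,K\}K^{n-1})$.*

Proof: We may assume that $K$ is large. Let $\rho$ be the largest integer with $n(4n\rho+2)\le K$, and let $\mu=\min\{\rho,M-2n-1\}\ge1$. We construct $\mu\rho^{n-1}$ stable vertices.

Let $e$ be the dual point with $u=0$ and $b=1$. Choose new linear coordinates $(x_1,\dots,x_n,t)$ on $\mathbb R^{n+1}$ in which $e=(1,\dots,1,1-n,0)$. A linear form depends only on $u$ exactly if it vanishes at $e$. One such form is $\tau(x)=x_1+\dots+x_n$.

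*The grid.* Let $J=\{-2n\rho,\dots,2n\rho\}$, and let $\varepsilon>0$ be small. Put
$$x(j)=(j_i+\varepsilon j_i^2)_{i=1}^n,\qquad \Gamma=\{x(j):j\in J^n\},\qquad G(x)=\sum_{m=1}^\mu|\tau(x)-m|-\varepsilon x_1 .$$
Call $p\in\mathbb Z^n$ a *target* if $\rho\le p_i<2\rho$ for all $i<n$ and $s:=\tau(p)\in\{1,\dots,\mu\}$. There are $\mu\rho^{n-1}$ targets. Each lies in $J^n$ and has $p_n\le0$. For a target define
$$\alpha=\frac1{2(s-np_n)}\in\big(0,\tfrac12\big],\qquad \psi_p(x)=(2s-\mu-\alpha)\tau(x)-\varepsilon x_1+2\alpha\varepsilon\langle p,x\rangle .$$
The value of $\psi_p$ at $e$ is $-\varepsilon+2\alpha\varepsilon(s-np_n)=0$.

We claim that $x(p)$ is the only minimizer of $G-\psi_p$ on $\Gamma$. The function $\sum_m|\tau-m|$ has slope $2s-\mu$ on $[s,s+1]$ and slope $2s-\mu-2$ on $[s-1,s]$. Hence, up to an additive constant,
$$\frac{G(x)-\psi_p(x)}{\alpha}=\eta(\tau(x)-s)-2\varepsilon\langle p,x\rangle,$$
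where $\eta(v)\ge|v|$ for all $v$, with equality for $0\le v\le1$.

Now insert $x=x(j)$, for which $\tau(x)=\tau(j)+\varepsilon|j|^2$. If $\tau(j)\ne s$, the right-hand side is at least $1-O(\varepsilon)$. If $\tau(j)=s$, it equals
$$\varepsilon\big(|j-p|^2-|p|^2\big)+O(\varepsilon^2).$$
Here the constants depend on $n$ and $\rho$, but not on $\varepsilon$. So the claim holds for all targets if $\varepsilon$ is small enough. We fix such an $\varepsilon$ for which, in addition, $k\mapsto k+\varepsilon k^2$ is increasing on $J$.

*The facilities.* Choose $\theta>0$ such that $\psi_p(x)<\theta\|x\|_\infty$ for all targets and all $x\ne0$. Write $G(x)=\max_{0\le m\le\mu}G_m(x,1)$ with linear forms $G_m(x,t)$. For the median and the center problem, respectively, take
$$\Phi=\sum_{m=1}^\mu|\tau(x)-mt|+|\lambda t-\varepsilon x_1|+\theta\sum_{i=1}^n\big(|x_i-\lambda t|+|x_i+\lambda t|\big),$$
$$\Phi=\max\Big\{\max_{0\le m\le\mu}|G_m(x,t)+\lambda t|,\ \theta\|x\|_\infty\Big\}.$$
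Both use at most $M$ forms and satisfy $\Phi(x,0)\ge\theta\|x\|_\infty$. For large $\lambda$ the difference $\Phi(x,1)-G(x)$ is constant on $\Gamma$ and at least $\lambda$. Put
$$\Psi_p(x,t)=\psi_p(x)+\big(\Phi(x(p),1)-\psi_p(x(p))\big)\,t .$$
This form vanishes at $e$. For large $\lambda$ we have $0<\Psi_p\le\Phi$ on $\Gamma\times\{1\}$, with equality only at $(x(p),1)$. In particular $\Psi_p<\Phi$ on the negatives of these points.

At all nonzero points with $t=0$ we have $\Phi>\max\{0,\Psi_p\}$. By compactness and homogeneity there is $\Lambda>\max_{x\in\Gamma}\|x\|_\infty$ such that this inequality holds, for all targets, at all nonzero points with $\|x\|_\infty\ge\Lambda|t|$.

*The obstacles.* The value of $x_i-at$ at $e$ is nonzero and independent of $a$. So this form is a multiple of $\ell_{V(i,a)}$ for a point $V(i,a)\in\mathbb R^n$, with a factor independent of $a$. As an obstacle, the segment from $V(i,a)$ to $V(i,a')$ therefore imposes the condition
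$$(x_i-at)(x_i-a't)\ge0 .$$
Take these segments for all $i$ and all consecutive elements $a<a'$ of $\{-\Lambda,\Lambda\}\cup\{k+\varepsilon k^2:k\in J\}$. There are $n(4n\rho+2)\le K$ of them. Lemma 1 turns each into a simplex, so at most $N$ vertices are used.

Now $\Gamma\times\{1\}\subseteq C$, and every point of $C$ is a multiple of a point of $\Gamma\times\{1\}$ or satisfies $\|x\|_\infty\ge\Lambda|t|$. Hence $\Phi>0$ on $C\setminus\{0\}$, and $\Psi_p$ attains its maximum over $S$ only at
$$z_p=(x(p),1)/\Phi(x(p),1).$$
Since the forms $\Psi_p$ depend only on $u$, the points $pr(z_p)$ are distinct vertices of $Q$. They are stable, because the two forms of a segment cannot both vanish when $t\ne0$.

QED

### 6.3 The size of a smallest candidate set

**Theorem 6** *Fix $n=2h+\nu\ge2$ with $\nu\in\{0,1\}$. Let $M\ge3n$, $K\ge1$ and $N\ge(n+1)K$.*

1. *If $n=2$, then*
$$c_f=\Theta(M^2+MK+N),\qquad c_g=\Theta(M+K\min\{M,K\}+N).$$
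2. *If $K\le M$, then*
$$c_f=\Theta(M^n+M^\nu N^h).$$
*If moreover $n=3$, then $c_g=\Theta(M^2+MN+K^3)$.*
3. *For fixed $K$, with constants that may depend on $K$,*
$$c_g=\Theta(M^{h+\nu}+M^\nu N^h).$$
4. *If the number of obstacles is not limited, that is, if $K=\lfloor N/(n+1)\rfloor$, then*
$$c_f=\Theta(M^n+MN^{n-1}),\qquad c_g=\Theta(M^{h+\nu}+\min\{M,N\}N^{n-1}).$$

Proof: The upper bounds are contained in Lemmas 3 and 4. Taking the best of the constructions in Lemmas 5, 6 and 7 gives
$$c_f=\Omega\big(M^n+M^\nu N^h+\min\{M,K\}K^{n-1}\big),$$
$$c_g=\Omega\big(M^{h+\nu}+M^\nu N^h+\min\{M,K\}K^{n-1}\big).$$
Since $MK^{n-1}\le M^n+\min\{M,K\}K^{n-1}$, these match the upper bounds in all four cases.

QED

Lemmas 5 and 6 use only one obstacle, so part 1 of Lemma 3 applies Theorem 5 to them with $M+1$ bundles. This shows that the order in Theorem 5 cannot be improved for any $d\ge2$.

## 7 Extensions

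We close with two algorithmic consequences, for instances whose optimal value is not zero.

- Consider the center problem with one polygon in the plane. Then $S$ consists of the three-dimensional polytope $C_1\cap\{\Phi\le1\}$ and its negative. This polytope is an intersection of $2M+N$ halfspaces, so its vertices can be computed in $O((M+N)\log(M+N))$ time [PM79]. After this preprocessing, the problem is solved for any norm by $O(M+N)$ evaluations of $\gamma^\circ$.

- The bounds of Theorem 6 also describe the number of evaluations needed by deterministic algorithms which learn about the norm only by evaluating $\gamma^\circ$. If $Q$ has $2c$ vertices, then $c$ evaluations suffice, and $c-1$ are necessary for some norm.

  To see the latter, run the algorithm on the norm whose dual unit ball is $Q$. If it makes fewer than $c-1$ evaluations, some vertex $q$ is parallel neither to a nonzero queried vector nor to the normal of the output. Choose $a$ with $\langle a,q\rangle=1$ and $\langle a,u\rangle<1$ on $Q\setminus\{q\}$. For small $\delta>0$ the dual norm $\max\{\gamma^\circ(u),(1+\delta)|\langle a,u\rangle|\}$ gives the same answers. Its maximum over $Q$ is attained only at $\pm q$, so the output is not optimal for it.

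For $n\ge3$ we have not determined the joint dependence on $M$, $K$ and $N$ outside the ranges of Theorem 6. Our lower bounds also use unequal weights, so fewer candidates may suffice when all weights are equal.
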